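# Sharp Phase Transition in Deep Partially Trainable Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A $P$-trainable network trains a proportion $P$ of the neurons in each hidden layer and leaves the others at their random initial values. This paper determines the approximation power of deep ReLU networks of this kind. Let the width be $W$, and let the depth $L$ lie between a constant and any fixed power of $W$. For every $P\ge1/W$, the worst-case error on a Sobolev or Besov ball of smoothness $s$ in dimension $d$ has, with high probability, the exact order
$$(PW^2L^2\log W)^{-s/d}.$$
At $P=0$, the error is at least of order $W^{-s/d}$ at every depth. The true error therefore has a phase transition at one trainable neuron per layer. Above this point, the network matches a fully trainable network of the same depth and width $\sqrt P\,W$, which has the same order of trainable parameters. The constants do not depend on the initialization scale. On Hölder balls, the transition persists under continuous parameter selection, with exact order $(PW^2L)^{-s/d}$. The proof shows that a single trainable neuron per layer can operate the fixed neurons both as a linear memory and as a lookup table.

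## 1 Introduction

Random feature methods fix their hidden parameters, while ordinary neural networks train all of them. He, Lao, Lu and Zhang [10] connect the two by training a proportion $P$ of the neurons in every hidden layer. In their experiments, with up to 15 layers, a very small $P$ recovers most of the benefit of full training.

Their theory explains part of this observation. It treats two-layer networks, and the transition that it describes is a property of an upper bound. For deep networks they analyze one structured example and leave the general theory open [10, Sections 5 and 7]. The difficulty is that a fixed neuron receives input from the whole preceding layer. It cannot be rewired, and its behavior changes whenever an earlier neuron is trained. This paper addresses the resulting question:

> *What is the true approximation error of a deep $P$-trainable network, and how many neurons must be trained before depth becomes useful?*

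### 1.1 Main Results

**(i) Exact Rates for Deep Networks.**

- *Matching bounds.* Theorem 3.1 gives the order $(PW^2L^2\log W)^{-s/d}$ for all $P\ge1/W$, throughout the strict Sobolev embedding range. The networks are fully connected and have no skip connections.
- *Continuous parameter selection.* Theorem 3.3 gives the order $(PW^2L)^{-s/d}$ when the parameters must depend continuously on a Hölder target.
- *An emulation principle.* Both upper bounds follow from Theorem 3.4. With $k$ trainable neurons per layer, a bounded number of random layers can read an arbitrary table with order $kW$ entries while preserving the state of a computation. This holds even for $k=1$.

**(ii) Location and Shape of the Transition.**

- *The threshold is $P=1/W$.* As $W$ grows, one trainable neuron per layer captures a fraction tending to one of the total error reduction (Corollary 3.5).
- *Fixed neurons have an exact value.* With $k\ge1$ trainable neurons per layer and $W-k$ fixed ones, the equivalent fully trainable width is $\sqrt{kW}$.
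- *Depth strengthens the transition.* On the spherical RKHS of [10], training improves a two-layer network by at most a power of $\log W$. It improves a deep network by a power of $WL^2$ (Section 4).

### 1.2 Related Work

**Partially Trainable Networks.** Rosenfeld and Tsotsos [17] studied the freezing of most weights experimentally. Expressivity results are available when only normalization parameters [8] or only biases [21] are trained. Zhang [25] obtains sharp rates for low-dimensional affine parameterizations, where the fixed part of the network is designed for the purpose. Here the model is that of [10], so the fixed part is random. The rate is sharp jointly in proportion, width and depth.

**Approximation Theory for Fully Trainable Networks.** Bit extraction [3, 4] leads to the rates of Yarotsky [24], Lu et al. [13] and Siegel [19]. The order $(W^2L^2\log W)^{-s/d}$ on Hölder balls is due to Shen, Yang and Zhang [18] for $s\le1$. Nagler [16] proves it for all $s$, with bounded weights. Yang [22] obtains $(W^2L^2)^{-s/d}$ on Sobolev and Besov balls.

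These results concern the endpoint $P=1$. Applied to the trainable neurons alone, they give at best $(k^2L^2\log k)^{-s/d}$ with $k=PW$. They give no uniform approximation at all when $k\le d$ [9]. Theorem 3.1 replaces $k^2\log k$ by $kW\log W$ and holds down to $k=1$.

**Techniques.** Making a ReLU linear with a large bias is standard [8, 9]. Lin and Jegelka [11] show that one neuron per layer is universal when skip connections carry the state. Here the random layers must carry it. The proofs also use cuttings [6, 15], tabulation of short patterns [2], the partitions and entropy bounds of Birman and Solomyak [5], Yarotsky's reuse of cached local functions [23], and median correction [13, 16]. The lower bounds adapt known counting and width arguments [3, 7, 14]. The main new ingredient is Theorem 3.4.

**Organization.** Section 2 fixes the setting. Section 3 states the rates and the phase transition, and Section 4 treats the spherical RKHS. Section 5 discusses the scope of the results. The main proofs are in the appendices.

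## 2 Preliminaries and Problem Setting

**Notation.** Write $[n]=\{1,\dots,n\}$, $\sigma(t)=\max\{t,0\}$ and $\Omega=[0,1]^d$. The first coordinate vector is $e_1$, and $\{u\}$ is the fractional part of a real number $u$. The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide constants independent of $P$, $W$, $L$ and the initialization.

### 2.1 Model Space: Deep $P$-Trainable Networks

Let $k=PW$ be an integer. Put $h_0(x)=x\in\mathbb R^d$ and
$$h_{\ell,j}(x)=\sigma\big(\langle a_{\ell,j},h_{\ell-1}(x)\rangle+b_{\ell,j}\big),\qquad \ell\in[L-1],\ j\in[W].$$
The output is $\langle\beta,h_{L-1}(x)\rangle$. The vector $\beta$ and the pairs $(a_{\ell,j},b_{\ell,j})$ with $j\le k$ are trainable. The remaining neurons are sampled once and are called *fixed*. The resulting random function class is $\mathcal F_P(W,L)$.

**Assumption 2.1 (Initialization).** The fixed neurons are independent and satisfy the following.

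1. In layer 1, the pairs $(a_{1,j},b_{1,j})$ have a common centrally symmetric law that gives no mass to any hyperplane through the origin of $\mathbb R^{d+1}$.
2. In each layer $\ell\ge2$, the weights are i.i.d. with a symmetric log-concave density, which may depend on $\ell$ and $W$. The biases are arbitrary.

This covers centered Gaussian or uniform weights and biases at any scale, including the Xavier initialization in the experiments of [10]. Their scaled spherical law $\rho_0^{(\tau)}$ is admissible in layer 1.

### 2.2 Approximation Task and Target Function Space

Fix $s>0$ and $1\le p,q\le\infty$ with
$$\gamma:=\frac sd-\frac1q+\frac1p>0.\tag{2.1}$$
Let $\mathcal K$ be the unit ball of the Sobolev space $W^{s,q}(\Omega)$ or of a Besov space $B^s_{q,q'}(\Omega)$, $1\le q'\le\infty$. The quantity of interest is
$$\mathcal E(P)=\sup_{f\in\mathcal K}\ \inf_{g\in\mathcal F_P(W,L)}\|f-g\|_{L_p(\Omega)}.$$
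A single draw of the fixed neurons must therefore serve all targets.

### 2.3 Computational Approximation Strategy

The upper bounds pass through a simple model of computation. For an integer $b\ge2$ and $0<\eta\le1/10$, define
$$\chi_\eta(t)=\min\{1,\sigma(1+t/\eta)\},\qquad \mathrm{fl}_{b,\eta}(u)=\sum_{i=1}^{b-1}\chi_\eta(u-i).$$
Then $\mathrm{fl}_{b,\eta}(u)=\lfloor u\rfloor$ whenever $0\le u<b$ and $\{u\}\le1-\eta$.

**Definition 2.2 (Table Programs).** An $(r,T,N)$-*program* has $r$ real registers, initialized to $(x,0,\dots,0)$, and at most $T$ instructions. An instruction overwrites one register by $\varphi(u)$, where $u$ is an affine function of the registers and $\varphi$ is one of the following:

- the identity or $\sigma$;
- a *floor* $\mathrm{fl}_{b,\eta}$ with $b\le N^{1/4}$;
- a *table*, meaning a continuous function with prescribed real values at $0,\dots,N-1$ and unspecified values elsewhere.

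The output is the first register. Choosing a continuous function for every table instruction gives a *realization* of the program.

Minima, maxima, absolute values, clipping and medians of boundedly many numbers take $O(1)$ instructions.

**Remark 2.3 (Long Floors).** If $0\le u<b^t$ and $\{u\}\le1-\eta$, then $O(t)$ instructions compute $\lfloor u\rfloor$. Indeed, $\{u/b^{t-1}\}\le1-\eta b^{1-t}$, so one floor gives the leading base-$b$ digit. Subtract its contribution and repeat. In particular, this computes the quotient and remainder of a nonnegative integer by a fixed positive integer.

## 3 General Approximation Results

Assumption 2.1 is in force, and $A\ge1$ is an arbitrary fixed exponent. Constants may depend on $A$ and on the parameters of Section 2.2.

### 3.1 Exact Rates in Proportion, Width and Depth

**Theorem 3.1 (Exact Approximation Rate).** There is a constant $C_0$ with the following property. Let
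$$W\ge C_0,\qquad C_0\le L\le W^A,\qquad P\in\{1/W,2/W,\dots,1\}.\tag{3.1}$$
Then, with probability at least $1-W^{-A}$,
$$\mathcal E(P)\asymp(PW^2L^2\log W)^{-s/d}.$$

The lower bound is a consequence of the next result, which involves no randomness.

**Proposition 3.2 (Lower Bounds).** For all $W,L\ge2$ and all values of the fixed parameters,
$$\mathcal E(P)\gtrsim\begin{cases}W^{-s/d},&P=0,\\ (PW^2L^2\log(WL))^{-s/d},&P\ge1/W.\end{cases}$$
If $L=2$, then also $\mathcal E(P)\gtrsim(W\log W)^{-s/d}$ for every $P$.

Theorem 3.1 uses bit extraction, so its parameters depend discontinuously on the target. The transition itself does not require this. Let $\mathcal K$ be the unit ball of the Hölder space $W^{s,\infty}(\Omega)$ with the uniform metric. Let $\mathcal E_{\rm cont}(P)$ be the infimum of the worst-case uniform error over all continuous maps from $\mathcal K$ to the trainable parameters.

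**Theorem 3.3 (Continuous Parameter Selection).** Under (3.1), with probability at least $1-W^{-A}$,
$$\mathcal E_{\rm cont}(P)\asymp(PW^2L)^{-s/d}.$$

### 3.2 Emulation by Randomly Fixed Neurons

**Theorem 3.4 (Emulation of Table Programs).** For every $r\ge d$ there are $c,C>0$ such that the following holds. Let $W\ge C$, $T\ge1$, $CT\le L\le W^A$, $k=PW\ge1$ and $N=\lfloor ckW\rfloor$. With probability at least $1-W^{-A}$, for every compact $\mathcal X\subset\mathbb R^d$, every $(r,T,N)$-program has a realization in the closure of $\mathcal F_P(W,L)$ in $C(\mathcal X)$.

Suppose moreover that the table entries depend continuously on a variable in a compact metric space, and the rest of the program is independent of it. Then the approximation can be made uniform in this variable, with trainable parameters that depend continuously on it.

The proof rests on three observations. A large constant output of one trainable neuron makes about half of the next layer linear, so that layer stores any low-dimensional signal without loss. A large variable output turns a small fraction of the next layer into univariate hinge functions, from which each trainable neuron can form its own table. Finally, copying the registers at a much larger scale clears the memory for the next instruction.

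### 3.3 Phase Transition at One Neuron per Layer

To compare proportions, sample a complete network and release the first $PW$ neurons of each layer. Then $\mathcal E(P)$ is non-increasing. Put $\alpha=2s/d$, and define the normalized gain of [10] using the true squared errors:
$$G(P)=\frac{\mathcal E(0)^2-\mathcal E(P)^2}{\mathcal E(0)^2-\mathcal E(1)^2}.$$

**Corollary 3.5 (Sharp Phase Transition).** Under (3.1), with $C_0$ large enough, the following hold with probability at least $1-W^{-A}$.

1. $1-G(P)\lesssim(PWL^2\log W)^{-\alpha}$. In particular, $G(1/W)\ge1-\varepsilon$ once $L^2\log W\ge C\varepsilon^{-1/\alpha}$.
2. $\mathcal E(P)/\mathcal E(1)\asymp P^{-s/d}$.
3. $\mathcal E(P)$ has the same order as the error of fully trainable networks of depth $L$ and width $\lceil\sqrt P\,W\rceil$.

*Proof.* Monotonicity gives $1-G(P)\le\mathcal E(P)^2/\mathcal E(0)^2$, so item 1 follows from Theorem 3.1 and Proposition 3.2. At $P=1$ the class is deterministic, and Theorem 3.1 holds surely. This gives item 2. For item 3, apply it with exponent $2A$ at width $\lceil\sqrt P\,W\rceil\ge\sqrt W$. ∎

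Thus the gain converges to a step function, although the error itself keeps decreasing as a power of $P$. Item 3 quantifies the benefit of adding fixed neurons at a constant trainable count, which was observed numerically in [10, Section 6.4].

## 4 Analysis of the Spherical Biased-ReLU RKHS

Let $d\ge2$, and let $\mathcal H_\rho$ be the RKHS on $\mathbb S^{d-1}$ studied in [10, Section 4]. Its kernel has positive eigenvalues of order $(1+j)^{-(d+2)}$ on harmonics of degree $j$ [10, Proposition 4.1]. Hence $\mathcal H_\rho=H^{(d+2)/2}(\mathbb S^{d-1})$ with equivalent norms. In this section $\alpha=(d+2)/(d-1)$.

**Theorem 4.1 (Exact Spherical Rate).** Under (3.1), with probability at least $1-W^{-A}$,
$$\sup_{\|f\|_{\mathcal H_\rho}\le1}\ \inf_{g\in\mathcal F_P(W,L)}\|f-g\|^2_{L_2(\mathbb S^{d-1})}\asymp(PW^2L^2\log W)^{-\alpha}.$$
For all values of the fixed parameters, the left side is $\gtrsim W^{-\alpha}$ when $P=0$, and $\gtrsim(W\log W)^{-\alpha}$ when $L=2$.

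For two layers, at a fixed initialization scale and confidence level, [10, Theorem 4.3] gives $O((W/\log W)^{-\alpha})$ already at $P=0$. Training the hidden layer can therefore gain at most a factor $O((\log W)^{2\alpha})$. In a deep network, the factor between the endpoints is at least of order $(WL^2\log W)^\alpha$, and no initialization mismatch is needed to produce it.

## 5 Discussion and Conclusions

Deep $P$-trainable ReLU networks have two regimes. With no trainable hidden neuron, they form a linear space of dimension at most $W$. With at least one per layer, they attain the rate of a fully trainable network with the same depth and a comparable number of trainable parameters.

The results concern approximation only. The construction uses very large trainable weights and exact arithmetic, and no claim is made about gradient-based training. The constant $C_0$ is not optimized, so small depths such as $L=3$ are not covered. The condition $L\le W^A$ is also the range in which matching bounds are known for wide, fully trainable networks with unrestricted weights [16]. It remains open whether the threshold stays at one neuron per layer when the trainable weights are bounded.

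## Overview of the Appendices

- Appendix A proves the emulation theorem.
- Appendix B constructs the approximating programs.
- Appendix C proves the lower bounds and completes the proofs of the rates.

## A Proof of Theorem 3.4 – Emulation

**Outline.** Subsection A.1 isolates the properties of the random weights that are used. Everything after it is deterministic. Subsection A.2 loads the input into memory, Subsection A.3 performs one nonlinear step, and Subsection A.4 builds the instructions from such steps.

Trainable neurons may be assigned random values. Replacing $k$ by $\min\{k,\lfloor W/20\rfloor\}$ and decreasing $c$, we may therefore assume $1\le k\le W/20$. We enlarge $r$ by a constant to provide scratch registers, and take $W$ large in terms of $r$, $d$ and $A$.

### A.1 Auxiliary Theoretical Preliminaries

For $\ell\ge2$, let $M_\ell$ be the $W\times W$ matrix whose $j$th row is $a_{\ell,j}$ if $j$ is fixed and $\langle a_{\ell,j},e_1\rangle>0$, and zero otherwise. For a fixed neuron $j$ in a layer $\ell\ge3$, put
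$$\xi_{\ell,j}=\frac{\langle a_{\ell,j},M_{\ell-1}e_1\rangle}{\|M_{\ell-1}e_1\|_2},\qquad\zeta_{\ell,j}=\langle a_{\ell,j},e_1\rangle.$$
Its *knot* is $-\xi_{\ell,j}/\zeta_{\ell,j}$. Let $\mathbb K_\ell$ be the countable field generated by the fixed parameters of layer 1 and the fixed weights of layers $2,\dots,\ell$. Finally, set
$$I=[\tfrac12,\tfrac{21}{40}],\qquad J=\lfloor c_1W/\log W\rfloor,\qquad m=\lfloor\tfrac14\log_2W\rfloor.$$

**Lemma A.1 (Regular Initialization).** If $c_1=c_1(A)>0$ is small enough, the following hold with probability at least $1-W^{-A}$.

- **(R1)** Any $d$ fixed weight vectors of layer 1 are linearly independent. At every $x\in\mathbb R^d$, at least $W/4$ fixed neurons of layer 1 are positive.
- **(R2)** The fixed weights of the layers $\ell\ge2$ are algebraically independent over $\mathbb K_1$.
- **(R3)** Every $M_\ell$ has at least $W/5$ nonzero rows. In every layer $\ell\ge3$, at least $W/5$ fixed neurons have $\xi,\zeta>0$, and at most $W/20$ have their knot in $I$.
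- **(R4)** In every layer $\ell\ge3$, each open subinterval of $I$ of length $|I|/(20J)$ contains a knot. If $I$ is cut into $4mJ$ equal *slots*, at most $mJ$ slots have no knot in their interior.

*Proof.* The first part of (R1) holds almost surely. For each $x$, a fixed neuron of layer 1 is positive with probability $1/2$, and there are at least $0.95W$ such neurons. The Vapnik–Chervonenkis inequality for half-spaces [1] gives the second part, with failure probability exponentially small in $W$. Property (R2) holds almost surely, because the weights have a joint density and there are only countably many polynomials over $\mathbb K_1$.

Condition on the layers before $\ell$, with $M_{\ell-1}e_1\ne0$. This vector has first coordinate zero. Hence $\xi_{\ell,j}$ and $\zeta_{\ell,j}$ are independent, symmetric and log-concave, with the same variance. Rescale this variance to one, which leaves the knot unchanged.

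Both densities are then at most $1$ [12, Lemma 5.5]. By Chebyshev's inequality, each gives mass at least $1/4$ to $\{1/4\le|y|\le2\}$. Being symmetric and unimodal, each is at least $1/14$ on $[-1/4,1/4]$. The knots are therefore i.i.d., and their density $\int|y|\,p_\xi(ty)p_\zeta(y)\,dy$ lies between a positive absolute constant and $1$ for $t\in I$.

The three events counted in (R3) have probabilities $1/2$, $1/4$ and at most $1/40$. Hoeffding's inequality gives (R3), with exponentially small failure probability in each layer.

For (R4), cut $I$ into $40J$ equal intervals. The probability that one of them has no interior knot is at most $40Je^{-c'W/J}$, where $c'>0$ is absolute. The probability that some $mJ$ slots are all empty is at most $2^{4mJ}e^{-c'W}$. Since $4mJ\le2c_1W$, both are at most $W^{-2A-1}$ for small $c_1$. A union bound over the at most $W^A$ layers finishes the proof. ∎

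Assume (R1)–(R4) from now on. Call a subspace of $\mathbb R^W$ $\ell$-*rational* if it has a basis in $\mathbb K_\ell^W$. A *selection* of layer $\ell\ge2$ is a $W\times W$ matrix whose $j$th row is $a_{\ell,j}$ for at least $W/5$ fixed neurons $j$, and whose other rows vanish.

**Lemma A.2 (Lossless Transport).** Let $E,U$ be $(\ell-1)$-rational, with $E\cap U=0$ and $\dim E+\dim U\le W/5$. Let $M$ be a selection of layer $\ell$, and let $Z$ be spanned by coordinate vectors indexed by zero rows of $M$. Then $M$ is injective on $E$, and $ME\cap(MU+Z)=0$.

*Proof.* Let the $n$ columns of a matrix $V$ over $\mathbb K_{\ell-1}$ form a basis of $E+U$. The polynomial $X\mapsto\det(XV)$ on $n\times W$ matrices has coefficients in $\mathbb K_{\ell-1}$ and is nonzero at $X=V^\top$. By (R2), it is nonzero when $X$ consists of $n$ nonzero rows of $M$. Thus $M$ is injective on $E+U$. Since $Z$ meets the range of $M$ only at zero, both claims follow. ∎

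**Linear Steps.** Write $g\equiv g'$ if $g-g'$ is constant on $\mathcal X$. Neuron 1 of every layer will be positive on $\mathcal X$. By compactness, it can output any linear function of the preceding layer, up to an additive constant. Trainable neurons that are not mentioned output zero.

Once layer $\ell$ has been set, raising the bias of its neuron 1 changes $h_\ell$ only by a constant. After a large enough raise, each fixed pre-activation in layer $\ell+1$ has the sign of $\langle a_{\ell+1,j},e_1\rangle$ throughout $\mathcal X$. The fixed part of $h_{\ell+1}$ is then $\equiv M_{\ell+1}h_\ell$. We call this a *linear step*. The trainable neurons of layer $\ell+1$ are set afterwards.

Suppose that layers $\ell-r+1,\dots,\ell$ arise by linear steps, and that their first neurons output $Sz_1,\dots,Sz_r$ up to constants. Then
$$h_\ell\equiv SB_\ell z+M_\ell\cdots M_{\ell-r+1}h_{\ell-r}.\tag{A.1}$$
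Here the $i$th column of $B_\ell$ is $M_\ell\cdots M_{\ell-r+i+1}e_1$, and the last column is $e_1$. The matrix $B_\ell$ has entries in $\mathbb K_\ell$. It is injective, by repeated use of Lemma A.2 with $U=0$ and $Z=\mathbb Re_1$.

Say that layer $\ell$ **holds** a continuous map $z:\mathcal X\to\mathbb R^r$ if, for every $\varepsilon>0$, one can choose the trainable parameters up to layer $\ell$, a scale $S>0$ and a vector $c$ such that
$$h_\ell=c+S(B_\ell z+e),\qquad\sup_{x\in\mathcal X}\|e(x)\|_2\le\varepsilon.\tag{A.2}$$
This property is preserved under uniform limits of $z$ and under adding constants to $z$.

### A.2 Loading the Input

Nearly all fixed neurons of layer 1 may be nonlinear on $\mathcal X$, so Lemma A.2 cannot transport that layer as a whole. We localize using the cutting lemma ([6]; [15, Section 6.5]). It states that, given $n\ge20$ hyperplanes, $\mathbb R^d$ can be covered by at most $C_d$ closed convex cells whose interiors are nonempty and each meet at most $n/20$ of the hyperplanes.

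**Lemma A.3 (Input Recovery).** If $r\ge(2d+1)C_d$, then layer $r+1$ holds a map $z$ from which $O(1)$ identity and ReLU instructions compute $x$ to any prescribed uniform accuracy. The number of instructions does not depend on the accuracy.

*Proof.* **Available Functionals.** Make neuron 1 of layer 1 constant, and let $g$ be $h_1$ with its trainable coordinates set to zero. Use linear steps in layers $2,\dots,r+1$. Define
$$\Pi_1=\mathrm{Id},\quad U_1=0,\qquad\Pi_n=M_n\Pi_{n-1},\quad U_n=M_nU_{n-1}+\mathbb Re_1.$$
Whatever the first neurons of these layers output, $h_n-\Pi_ng$ takes values in a translate of $U_n$.

Let $\Lambda_n$ be the space of functionals $\lambda\circ\Pi_n$ with $\lambda|_{U_n}=0$. For any $\lambda_n\in\Lambda_n$, neuron 1 of layer $n+1$ can output $S\lambda_n(g)$ up to a constant. Letting $S\to\infty$ in (A.1) shows that layer $r+1$ holds $(\lambda_n(g))_{n\le r}$. Repeated use of Lemma A.2 gives the following for all $n\le r$:

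$(*)$ Every linear functional on a $1$-rational subspace of dimension at most $W/10$ extends to an element of $\Lambda_n$.

**Local Decoders.** Apply the cutting lemma to the hyperplanes of the fixed neurons of layer 1. For a cell $Q$, let $Z_Q$ be the coordinate subspace of the neurons whose hyperplanes meet its interior. Let $x\mapsto D_Qx+c_Q$ list the pre-activations of the other fixed neurons that are positive in the interior of $Q$, with zeros in all remaining coordinates. Then
$$g(x)\in D_Qx+c_Q+Z_Q\qquad(x\in Q).$$
By (R1), $D_Q$ has at least $W/4-W/20\ge d$ nonzero rows and is injective. Put $E_Q=\operatorname{Range}D_Q\oplus Z_Q$.

Assign $2d+1$ of the indices $n$ to each cell. By $(*)$, the first $d$ functionals can be chosen to send $D_Qy+v$, for $v\in Z_Q$, to the coordinates of $y$. Let $y_Q(x)\in\mathbb R^d$ be their values at $g(x)-c_Q$.

The other $d+1$ functionals will test membership in $E_Q$. The map $g$ has finitely many affine pieces. Hence all vectors $g(x)-c_Q$ lie in a finite union of $1$-rational spaces $E'\supseteq E_Q$ with $\dim(E'/E_Q)\le d+1$. These spaces have dimension at most $W/10$.

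Choose the functionals one at a time, each vanishing on $E_Q$. In every $E'$ where the common kernel of the previous choices exceeds $E_Q$, pick a kernel vector outside $E_Q$. By $(*)$, vanishing at this vector is a proper linear condition on $\{\lambda\in\Lambda_n:\lambda|_{E_Q}=0\}$. Choose a functional that violates all of these finitely many conditions. After $d+1$ choices, the common kernel in every $E'$ is $E_Q$.

Let $\Delta_Q(x)$ be the sum of the absolute values of these $d+1$ functionals at $g(x)-c_Q$. It vanishes on $Q$.

**Selection.** Suppose $\Delta_Q(x)=0$. Then $g(x)\in D_Qy_Q(x)+c_Q+Z_Q$. At least $d$ fixed neurons outside $Z_Q$ are positive at $x$. Each must correspond to a nonzero row of $D_Q$, so its pre-activations at $x$ and at $y_Q(x)$ agree. By (R1), $y_Q(x)=x$.

Consequently, $\Delta_Q$ is bounded away from zero on the compact set $\{x\in\mathcal X:y_{Q,i}(x)\le x_i-\varepsilon\}$. Since the cells cover $\mathcal X$,
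$$\min_Q\big(y_{Q,i}(x)+V\Delta_Q(x)\big)\longrightarrow x_i\qquad(V\to\infty)$$
uniformly on $\mathcal X$. The left side takes $O(1)$ instructions. ∎

### A.3 One Nonlinear Step

**Lemma A.4 (Spline Step).** Suppose layer $\ell$ holds $z$, and $\ell+r+3<L$. Let $u,v_1,\dots,v_k,w_2,\dots,w_r$ be affine functions of $z$, with $u\in I$ on $\mathcal X$. Let $\psi_1,\dots,\psi_k$ be continuous piecewise linear functions on $I$ whose breakpoints are knots of layer $\ell+2$. Then layer $\ell+r+3$ holds
$$z'=\Big(v_1+\psi_1(u)+\sum_{i=2}^k\sigma\big(v_i+\psi_i(u)\big),\ w_2,\dots,w_r\Big).$$

*Proof.* Start from (A.2). Below, the constants in $O(\varepsilon)$ may depend on the fixed parameters and on the data of the lemma. They do not depend on $\varepsilon$ or on any of the scales.

**Preserving the Registers.** For $\ell<n\le\ell+r+2$, put $M'_n=M_n$ and $Z_n=\mathbb Re_1$, with two exceptions.

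- The matrix $M'_{\ell+2}$ keeps the fixed rows with $\xi_{\ell+2,j}+\zeta_{\ell+2,j}t>0$ for all $t\in I$. It is a selection by (R3). The space $Z_{\ell+2}$ is spanned by $e_1$ and the coordinates whose knots lie in $I$.
- The space $Z_{\ell+3}$ is spanned by all trainable coordinates.

The construction below ensures that
$$h_n-M'_nh_{n-1}\ \text{ takes values in a translate of }Z_n.\tag{A.3}$$
Put $\Pi_\ell=\mathrm{Id}$, $U_\ell=0$, $\Pi_n=M'_n\Pi_{n-1}$ and $U_n=M'_nU_{n-1}+Z_n$. If (A.3) holds up to layer $n$, then
$$h_n-c_n-S\Pi_n(B_\ell z+e)\in U_n$$
for a constant vector $c_n$.

We have $r+\dim U_n\le2r+2+W/10\le W/5$. By Lemma A.2, $\Pi_nB_\ell$ is injective and its range meets $U_n$ only at zero. Fix a linear map $\Gamma_n$ that vanishes on $U_n$ and satisfies $\Gamma_n\Pi_nB_\ell=\mathrm{Id}$. Then, for $\ell\le n\le\ell+r+2$,
$$S^{-1}\Gamma_n(h_n-c_n)=z+\Gamma_n\Pi_ne=z+O(\varepsilon).\tag{A.4}$$
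Thus layer $n+1$ can read the registers. The values read do not depend on the scales chosen below.

**Creating the Hinges.** Use (A.4) to read $\tilde u=u+O(\varepsilon)$ from layer $\ell$. Make a linear step, and raise the bias of neuron 1 in layer $\ell$ by a further amount $R$. The fixed part of $h_{\ell+1}$ is then $RM_{\ell+1}e_1$ plus a bounded function independent of $R$.

Let neuron 1 of layer $\ell+1$ output exactly $R'\tilde u$, where $R'=R\|M_{\ell+1}e_1\|_2$. This is positive for small $\varepsilon$. As $R\to\infty$, the pre-activation of a fixed neuron $j$ of layer $\ell+2$ equals
$$R'\big(\xi_{\ell+2,j}+\zeta_{\ell+2,j}\tilde u+o(1)\big)$$
uniformly on $\mathcal X$.

The knots outside $I$ have positive distance from $I$. For small $\varepsilon$ and large $R$, their neurons are therefore linear or zero on $\mathcal X$, exactly as prescribed by $M'_{\ell+2}$. This proves (A.3) in layers $\ell+1$ and $\ell+2$. The neurons with knots in $I$ satisfy
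$$h_{\ell+2,j}/R'=\sigma(\xi_{\ell+2,j}+\zeta_{\ell+2,j}u)+O(\varepsilon).$$
Fix such an $R$, and make neuron 1 of layer $\ell+2$ constant. All later layers arise by linear steps, so (A.3) holds for them too.

**Evaluating the Splines.** Each $\psi_i$ is an affine function plus a linear combination of these hinges. Together with (A.4), this lets neuron $i\le k$ of layer $\ell+3$ have pre-activation $v_i+\psi_i(u)+O(\varepsilon)$. Add a constant for $i=1$ to keep that neuron positive. Up to a constant, the sum of the $k$ outputs is $z'_1+O(\varepsilon)$.

**Clearing the Memory.** For $i\in[r]$, let neuron 1 of layer $\ell+3+i$ output $S'\tilde z_i$ up to a constant, where $\tilde z_i=z'_i+O(\varepsilon)$. The function $\tilde z_1$ is obtained from the sum just formed, and the others from (A.4). By (A.1),
$$h_{\ell+r+3}\equiv S'B_{\ell+r+3}\tilde z+M_{\ell+r+3}\cdots M_{\ell+4}h_{\ell+3}.$$
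Up to constants, neither $\tilde z$ nor $h_{\ell+3}$ depends on $S'$. A large $S'$ therefore gives (A.2) for $z'$ with error $O(\varepsilon)$. ∎

### A.4 Proof of the Emulation Theorem

Each instruction is implemented by a bounded number of spline steps. This number does not depend on the table entries, so the layers used by every step are known in advance. Registers may be relabeled after each step.

**Identity and ReLU.** An identity instruction is a spline step with $\psi_i=0$ for all $i$ and $v_i=0$ for $i\ge2$. To compute $\sigma(y)$, choose a knot $t$ in the interior of $I$. Take $u=t+\delta y$ and $\psi_1(u)=\sigma(u-t)/\delta$, with $\delta>0$ so small that $u\in I$ on $\mathcal X$. In the remaining constructions, the argument of each spline step is first clipped to $I$.

**Small Tables.** Let $n\le J$ and $\theta\in\{\frac14,\frac12,\frac34\}$. Consider the plateaus
$$[i+\theta-0.9,\ i+\theta-0.1],\qquad0\le i<n.$$
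Map $[-1,n]$ affinely onto $I$. By (R4), the image of each gap between plateaus contains two distinct knots. A spline step can therefore take arbitrary prescribed constant values on the plateaus. With $\theta=1/2$, this implements tables with $J$ entries.

**Floors.** Let $b\le\sqrt W$, which covers $b\le N^{1/4}$ if $c\le1$. Clip the argument $y$ to $[0,b-1]$. This does not change $\mathrm{fl}_{b,\eta}(y)$. Let $\varphi_\theta$ equal $i$ on the $i$th plateau, for $0\le i<b$. On the plateaus,
$$\varphi_\theta(y)-1+\chi_\eta\big(y-\varphi_\theta(y)\big)=\mathrm{fl}_{b,\eta}(y).$$
The gaps belonging to the three values of $\theta$ are disjoint. At each $y$, at least two of the three expressions are therefore correct, and so is their median. By Remark 2.3, integers up to $W^2$ can now be divided by constants in $O(1)$ steps.

**Addressing Order $W$ Knots.** Small tables lose a factor $\log W$ because of the largest gaps between knots. To recover it, consider the knots of the layer that will store the large table. Split its $4mJ$ slots into $2J$ groups of $2m$ consecutive slots. By (R4), at least $J$ groups have at least $m$ occupied slots. Keep $J$ such groups and the first $m$ occupied slots in each.

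Let $u_0<\dots<u_{mJ-1}$ be the left endpoints of these slots. A knot lies strictly between any two consecutive points. By successive choice of the hinge coefficients, a spline can interpolate arbitrary data at these points, with coefficients that are linear in the data.

The map $j\mapsto u_j$ is computed by three small tables. Write $j=am+a'$ with $0\le a'<m$. Two tables indexed by $a$ return the position of the group and its occupancy pattern $\pi\in\{0,\dots,4^m-1\}$. A third table, indexed by $m\pi+a'$, returns the position within the group. It has $m4^m\le m\sqrt W\le J$ entries.

**Large Tables.** Since $mJ\asymp W$, we have $N\le kmJ$ for small $c$. Divide the address by $mJ$ to obtain a pair $(i,j)$ with $0\le i<k$. Denote the required entry by $\tau(i,j)$. Choose splines with
$$\psi_1(u_j)=\tau(0,j),\qquad\psi_{n+1}(u_j)=\tau(n,j)-\tau(n-1,j)\quad(1\le n<k).$$
Put $v_1=0$ and $v_{n+1}=V(i-n+\frac12)$, where $V\ge4\max|\tau|$. The difference $\sigma(v_{n+1}+\psi_{n+1}(u_j))-\sigma(v_{n+1})$ equals $\psi_{n+1}(u_j)$ for $n\le i$ and vanishes for $n>i$.

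Perform the spline step with these data, and subtract the result of a second step with the same $v_n$ and zero splines. The sum telescopes to $\tau(i,j)$. At arguments that are not addresses, the same steps define some continuous function, as Definition 2.2 allows.

**Assembly.** By Lemma A.3 and closure under uniform limits, a layer of bounded index holds $(x,0,\dots,0)$. After $O(T)$ spline steps, some layer $\ell\le L-2$ holds the final registers of a realization. Fill the remaining layers with linear steps in which neuron 1 is constant.

The matrix $M_{L-1}\cdots M_{\ell+1}B_\ell$ is injective by Lemma A.2. The output layer can thus read the first register, with arbitrarily small error, up to a constant. That constant is removed using neuron 1 of layer $L-1$.

**Dependence on the Tables.** Suppose the entries depend continuously on a variable in a compact metric space $\mathcal Y$. Run the same proof with $\mathcal X\times\mathcal Y$ in place of $\mathcal X$. Compactness lets us choose all scales, bias raises and the numbers $\delta$ and $V$ uniformly. The only parameters that then vary are those of layer $\ell+3$ in Lemma A.4. They are affine in the spline coefficients, and hence continuous on $\mathcal Y$. ∎

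## B Approximation by Table Programs

**Outline.** Subsection B.1 provides arithmetic and memory. Subsection B.2 encodes a target so that any of its values can be recovered with a bounded number of memory reads.

Throughout, $N$ is large, $1\le T\le N^{2A}$, and programs use $O(1)$ registers. A *word* is an integer of absolute value at most $N^{O(1)}$.

### B.1 Auxiliary Theoretical Preliminaries

**Lemma B.1 (Arithmetic and Memory).**

1. The product of two words, and the quotient of a word by a fixed positive word, take $O(1)$ instructions.
2. An entry of a prescribed array of $O(NT)$ numbers in a given bounded interval can be read in $O(T)$ instructions. Only table entries depend on the array, and they do so continuously.
3. An entry of a prescribed array of $O(NT^2)$ words can be read in $O(T)$ instructions.

*Proof.* Offsets reduce everything to nonnegative numbers. Let $b=\lfloor N^{1/4}\rfloor$. Remark 2.3 gives quotients and the $O(1)$ base-$b$ digits of a word. A table with $b^2$ entries multiplies digits. This proves item 1.

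For item 2, let the numbers lie in $[0,V]$, and store them in $O(T)$ tables $\tau_j$. Split the address into a table number $j$ and a position $i$. Then accumulate
$$\tau_j(i)=\sum_{j'}\sigma\big(\tau_{j'}(i)-V|j-j'|\big).\tag{B.1}$$

For item 3, let the words lie in $[0,V)$, where $V$ is a word. Pack each run $w_0,\dots,w_{T-1}$ into the number $v=\sum_lw_lV^{-l}$, and read the required $v$ by item 2. Repeat the assignments $w\leftarrow\lfloor v\rfloor$ and $v\leftarrow V(v-w)$ a total of $T$ times. Each round takes $O(1)$ instructions by Remark 2.3, since $0\le v<V$ and $\{v\}\le1-V^{-T}$. Select the required round as in (B.1). ∎

**Lemma B.2 (From a Grid to the Cube).** Let $H$ be a positive word, and suppose a program computes $F(X)$ for all $X\in\{0,\dots,H-1\}^d$. Suppose $\|f-F(\lfloor H\,\cdot\,\rfloor)\|_{L_p}\le\varepsilon$, where $\varepsilon>0$ and $f$ is continuous if $p=\infty$. Then a program that is larger by a constant factor has all its realizations within $2\varepsilon$ of $f$ in $L_p$.

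*Proof.* Clip each $Hx_i$ to $[0,H-1]$, apply Remark 2.3, and run the given program. The result is correct unless $\{Hx_i\}>1-\eta$ for some $i$. For $p<\infty$, clip the output to $[-\max|F|,\max|F|]$ and take $\eta$ small.

For $p=\infty$, run this procedure with $Hx_i+j\eta$ in place of $Hx_i$, for $j=0,\dots,2d$, where $(2d+1)\eta\le1$. Each coordinate spoils at most one $j$. At least $d+1$ outputs are therefore values of $F$ on cells within distance $O(\eta)$ of $x$. By uniform continuity, for small $\eta$ they are within $2\varepsilon$ of $f(x)$, and so is the median of all outputs. The choice of $\eta$ can be made uniformly over an equicontinuous family. ∎

### B.2 Encoding Sobolev and Besov Functions

**Proposition B.3 (Program Approximation Rate).** For every $f\in\mathcal K$ there is an $(O(1),O(T),N)$-program all of whose realizations $g$ satisfy
$$\|f-g\|_{L_p}\lesssim(NT^2\log N)^{-s/d}.$$

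*Proof.* Put $n=NT^2$ and $h=(n\log N)^{-1/d}$.

**Reduction.** We use standard embeddings and real interpolation [20]. The ball $\mathcal K$ is bounded in $B^s_{q,\infty}$. If $q=\infty$, decrease it to a finite value that preserves (2.1). Choose non-integers $0<s_0<s<s_1$ that satisfy (2.1).

The identity $B^s_{q,\infty}=(W^{s_0,q},W^{s_1,q})_{\theta,\infty}$, with $s=(1-\theta)s_0+\theta s_1$, gives $f=f_0+f_1$ with $\|f_i\|_{W^{s_i,q}}\lesssim h^{s-s_i}$. Programs can be scaled and added. It therefore suffices to treat the unit ball of $W^{s,q}$ with $q<\infty$ and $s$ not an integer.

For a cube $Q$, let $\iota_Q:\Omega\to Q$ be the natural affine bijection, and put
$$\mu(Q)=\sum_{|\nu|=\lfloor s\rfloor}\int_Q\!\int_Q\frac{|\partial^\nu f(x)-\partial^\nu f(y)|^q}{\|x-y\|_2^{\,d+q(s-\lfloor s\rfloor)}}\,dx\,dy.$$
The sum of $\mu(Q)$ over any partition of $\Omega$ is at most $1$. By the fractional Poincaré inequality and scaling, there is a polynomial $\pi_Q$ of degree at most $\lfloor s\rfloor$ with
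$$\|f\circ\iota_Q-\pi_Q\|_{W^{s,q}(\Omega)}\lesssim|Q|^{s/d-1/q}\mu(Q)^{1/q}.\tag{B.2}$$

**A Partition Tree of Bounded Height.** Start from a uniform dyadic partition with between $n$ and $2^dn$ cubes. Perform $t=\lceil1/(\gamma q)\rceil$ rounds. In each round, cut every current cube $Q$ into $m_Q^d$ equal cubes, where $m_Q\ge1$ is the least power of two with $m_Q^d\ge n\mu(Q)$.

Since $m_Q^d\le1+2^dn\mu(Q)$, a round adds at most $2^dn$ cubes. The tree therefore has $O(n)$ nodes, each of volume at least $N^{-O(1)}$.

Let $Q$ be a leaf, and put $\lambda=\max\{1,n\mu(Q)\}$. Each of its $t$ ancestors was cut into at least $\lambda$ parts, so $n|Q|\le\lambda^{-t}$. Hence
$$(n|Q|)^\gamma(n\mu(Q))^{1/q}\le\lambda^{1/q-t\gamma}\le1.$$
Together with (B.2), this gives
$$f\circ\iota_Q=\pi_Q+\rho_Qg_Q,\qquad\rho_Q=C|Q|^{-1/p}n^{-s/d-1/p},\qquad\|g_Q\|_{W^{s,q}}\le1.$$

**A Shared Codebook.** Under (2.1), the unit ball of $W^{s,q}(\Omega)$ has, for every $j\ge1$, an $L_p$-net of $2^j$ of its elements with radius $O(j^{-s/d})$ [5]. Take $j=\lfloor\frac12\log_2N\rfloor$.

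Replace each net element by its averages on the finest uniform dyadic grid with at most $\sqrt N$ cells, and round these averages to multiples of $1/N$. The ball is bounded in $B^\kappa_{p,\infty}$ for some $\kappa\in(0,1)$, so this moves each element by $O(N^{-\kappa/(2d)})$ in $L_p$. The resulting codebook has radius $O((\log N)^{-s/d})$. Its values are $O(\sqrt N)$, and they fit in one table.

On every leaf, replace $g_Q$ by a nearest codeword. The $L_p(Q)$ error is at most a constant times
$$|Q|^{1/p}\rho_Q(\log N)^{-s/d}=Cn^{-1/p}h^s.$$
Over the $O(n)$ leaves, the total error is $O(h^s)$.

**Evaluation.** The numbers $\rho_Q$ and the coefficients of $\pi_Q$ are bounded by $N^{O(1)}$, because $\|\pi_Q\|_{L_q}\le|Q|^{-1/q}+\rho_Q$. Choose a power of two $H\le N^{O(1)}$ so large that two conditions hold.

- The grid of spacing $1/H$ refines the codebook grid in every leaf.
- Rounding all $\rho_Q$ and all coefficients to multiples of $1/H$, and replacing $x$ by $\lfloor Hx\rfloor/H$, changes the approximant by at most $h^s$.

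The approximant now has the form $F(\lfloor Hx\rfloor)$, with all cells taken half-open.

For each node, store its corner multiplied by $H$, its inverse side length, $m_Q$, and the address of its first child. Children are stored consecutively in lexicographic order. For each leaf, also store the codeword index and the rounded numbers multiplied by $H$. This is an array of $O(n)$ words.

Given a grid index $X$, divisions by constants locate the initial cube. At a node $Q$, the local point $y=\iota_Q^{-1}(X/H)$ has coordinates that are words divided by $H$, and the next node is the child $\lfloor m_Qy\rfloor$. After $t$ rounds, evaluate the polynomial at $y$, look up the codeword value, and combine them. This takes $O(1)$ memory reads and $O(1)$ word operations, followed by fixed rescalings. Lemmas B.1 and B.2 complete the proof. ∎

## C Proofs of Main Results in Sections 3 and 4

**Proof of Proposition 3.2 (Lower Bounds).** Let $D$ be the number of trainable parameters. We use Warren's bound in the form of [1, Theorem 8.3]: a family of $n\ge D$ polynomials of degree at most $L$ in $D$ variables has at most $2(2enL/D)^D$ positivity patterns.

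Fix $m\ge D$ inputs. As in [3], partition the parameter space one layer at a time according to which neurons are positive at these inputs. On each part, the at most $mW$ pre-activations of the next layer are polynomials of degree at most $L$. The outputs therefore have at most
$$(4emWL/D)^{DL}$$
positivity patterns. This is at most $\frac12e^{m/8}$ once $m\ge CDL\log(WL)$. For $P=0$, the output is linear in $W$ parameters, and the same conclusion holds once $m\ge CW$. Take the least such $m$ of the form $n^d$.

Let $\psi$ be smooth, compactly supported in $(0,1)^d$, and equal to $1$ on $Y=[1/4,3/4]^d$. For a small constant $c>0$, the functions
$$f_\epsilon(x)=cn^{-s}\sum_{i\in\{0,\dots,n-1\}^d}\epsilon_i\psi(nx-i),\qquad\|\epsilon\|_\infty\le1,\tag{C.1}$$
belong to $\mathcal K$. Indeed, their uniform moduli of smoothness of order $j>s$ at step $t$ are $O(n^{-s}\min\{1,nt\}^j)$, so they are bounded in $B^s_{\infty,1}$.

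Choose $\epsilon\in\{\pm1\}^m$ uniformly. Call $y\in Y$ *matched* if some network $g$ has $\epsilon_ig((i+y)/n)>0$ for at least $3m/4$ indices. For each $\epsilon$, this is an open condition on $y$. Hoeffding's inequality and the pattern count show that each $y$ is matched with probability at most $1/2$.

For some $\epsilon$, therefore, at least half of $Y$ is unmatched. At an unmatched $y$, every network has error at least $cn^{-s}$ at a quarter or more of the points $(i+y)/n$. Integrating over $y$ gives
$$\|f_\epsilon-g\|_{L_p}\ge\|f_\epsilon-g\|_{L_1}\gtrsim n^{-s}=m^{-s/d}$$
for every $g$. Finally, $D\lesssim kWL$ when $k\ge1$, and $D\le(d+2)W$ when $L=2$. ∎

**Proof of Theorem 3.1 (Exact Approximation Rate).** Take $N=\lfloor ckW\rfloor$ and $T=\lfloor L/C'\rfloor$, with $C'$ large enough that Theorem 3.4 applies to the programs of Proposition B.3. For large $C_0$ we have $1\le T\le N^{2A}$. On the event of Theorem 3.4, which does not depend on $f$,
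$$\mathcal E(P)\lesssim(NT^2\log N)^{-s/d}\asymp(PW^2L^2\log W)^{-s/d}.$$
Proposition 3.2 gives the reverse inequality, since $\log(WL)\le(A+1)\log W$. ∎

**Proof of Theorem 3.3 (Continuous Parameter Selection).** For the lower bound we follow [7]. Take $m=n^d>D$ with $m\asymp D$ in (C.1). By the Borsuk–Ulam theorem, any continuous selection assigns the same parameters to some $f_\epsilon$ and $-f_\epsilon$ with $\|\epsilon\|_\infty=1$. One of the two has error at least $cn^{-s}\gtrsim(kWL)^{-s/d}$.

For the upper bound, choose $N$ and $T$ as in the preceding proof. Partition $\Omega$ into order $NT$ equal cubes. On each, use the tensor-product Lagrange interpolant of degree $\lceil s\rceil$ at equally spaced nodes. Its uniform error is $O((NT)^{-s/d})$. This remains true after replacing $x$ by $\lfloor Hx\rfloor/H$, for a large word $H$.

The $O(NT)$ samples of $f$ lie in $[-1,1]$ and depend continuously on $f$. Read the $O(1)$ samples that are needed by Lemma B.1(2). Each Lagrange weight is bounded and equals a word $w$ divided by a fixed constant, and $w$ is computed by Lemma B.1(1).

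To multiply a sample $y$ by $w$, compute
$$\frac wH\big\lfloor H(y+1)+\theta\big\rfloor-w,\qquad\theta\in\{0,\tfrac13,\tfrac23\},$$
and take the median. At least two of the three floors are evaluated correctly by Remark 2.3, so the median is within $|w|/H$ of $wy$. The interpolant is thus evaluated with error $O(1/H)$ in $O(T)$ instructions.

Apply Lemma B.2 uniformly over $\mathcal K$. Only the table entries of the resulting program depend on $f$, and $\mathcal K$ is compact. The second part of Theorem 3.4 gives $\mathcal E_{\rm cont}(P)\lesssim(NT)^{-s/d}\asymp(kWL)^{-s/d}$. ∎

**Proof of Theorem 4.1 (Exact Spherical Rate).** Put $s=(d+2)/2$, so that $\alpha=2s/(d-1)$. The pattern count in the proof of Proposition 3.2 holds for arbitrary inputs. Transporting the functions (C.1), in dimension $d-1$, through one smooth chart of the sphere therefore gives all the lower bounds.

For the upper bound, cover the sphere by the $2d$ sets
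$$S_{i,\pm}=\{x:\pm x_i\ge|x_j|\text{ for all }j\},$$
which overlap in null sets. Let $x_{-i}$ denote $x$ with coordinate $i$ removed. On $S_{i,\pm}$ this is a chart with $\|x_{-i}\|_2^2\le1-1/d$, and surface measure is comparable to Lebesgue measure in it. A smooth cutoff gives $f(x)=f_{i,\pm}(x_{-i})$ on $S_{i,\pm}$, with $\|f_{i,\pm}\|_{W^{s,2}([-1,1]^{d-1})}\lesssim1$.

Approximate each $f_{i,\pm}$ by Proposition B.3 with $p=q=2$. Because of the clipping in Lemma B.2, all realizations are bounded by some $V$. Clip the corresponding output to $[-V\omega_{i,\pm},V\omega_{i,\pm}]$, where
$$\omega_{i,\pm}(x)=\min\Big\{1,\ \eta^{-1}\sigma\big(\pm x_i-\max_{j\ne i}|x_j|\big)\Big\},$$
and add the $2d$ results. The sum is bounded independently of $\eta$. It equals the appropriate local approximant outside a set whose measure tends to zero with $\eta$.

For small $\eta$, this is an $(O(1),O(T),N)$-program with squared error $O((NT^2\log N)^{-\alpha})$. Theorem 3.4 with $\mathcal X=\mathbb S^{d-1}$ completes the proof. ∎
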